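# Quadratic Lower Bounds for Extended Formulations of the Sequential Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pochet and Weismantel described the integer hull of the bounded knapsack problem with divisible weights by a large, inductively defined family of inequalities. We study how far additional variables can shorten such a description. For every $n\ge 6$ we construct an instance with $n$ items for which every linear extended formulation has at least $n^2/36$ inequalities. The instance is *layered*: all copies of an item together weigh no more than one copy of any heavier item. Every layered instance has a formulation of size $O(n^2)$, so the bound is tight for this class. The data of our instance have exponentially many digits; with $n$-bit data we obtain $\Omega(n^2/\log n)$. For comparison, size $O(n\log n)$ suffices in the 0/1 case and size $O(n^3)$ suffices for arbitrary bounds.

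**Keywords:** extended formulation, integer programming, knapsack polytope, nonnegative rank, sequential knapsack problem.

## 1 Introduction

The subject of this paper is the polytope

$$\mathcal P_{SKP}=\operatorname{conv}\Big\{x\in\mathbb Z^n:\ \sum_{i=1}^n a_ix_i\le a_0,\quad 0\le x_i\le s_i\ \text{ for } i=1,\dots,n\Big\}.$$

All data are positive integers, $1=a_1\le\dots\le a_n\le a_0$, and each of the weights $a_1,\dots,a_{n-1}$ divides the next. We call the instance *layered* if $a_is_i\le a_j$ whenever $a_i<a_j$, for items $i,j$. In particular, 0/1 instances are layered.

An *extended formulation* of a polytope $P$ is a system of linear equations and inequalities whose solution set has $P$ as an affine image. Its *size* is the number of inequalities. The smallest size is the *extension complexity* $\operatorname{xc}(P)$.

We prove that $\operatorname{xc}(\mathcal P_{SKP})$ can be quadratic in $n$. The table gives our bounds on the worst case over instances with $n\ge6$ items.

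| Instances | Lower bound | Upper bound |
|---|---|---|
| layered | $n^2/36$ | $O(n^2)$ |
| weights powers of two, $a_0<2^L$, where $3\log n\le L\le n$ | $nL/(18\log n)$ | $O(nL\log n)$ |
| arbitrary | $n^2/36$ | $O(n^3)$ |

The bound $n^2/36$ uses numbers with exponentially many digits. We do not close the gap in the last row.

Pochet and Weismantel [13] gave a complete description of $\mathcal P_{SKP}$ in the original variables, after Pochet and Wolsey [14] had treated the case without upper bounds. Hartmann and Olmstead [9] showed that a linear function can be optimized over $\mathcal P_{SKP}$ with $O(n\log n)$ operations, essentially the cost of sorting. Goemans [8] and Kaibel and Pashkovich [10] showed how to turn sorting networks into extended formulations of size $O(n\log n)$. One might therefore expect $\mathcal P_{SKP}$ to have a formulation of nearly linear size. This is true for 0/1 variables (Theorem 5.3). Our lower bounds show that it fails for the general upper bounds allowed in [13].

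Compact formulations are known for related sets with divisible coefficients; see Conforti, Di Summa and Wolsey [4] and Wolsey and Yaman [17]. Without divisibility, knapsack polytopes can have superpolynomial extension complexity [2, 15], and Pelleriti and Pokutta [11] recently proved the bound $2^{\Omega(n)}$. We know of no earlier superlinear lower bound for divisible weights.

Sharp lower bounds are scarce for polytopes that do have compact formulations. Two examples are the bound $\Theta(n\log n)$ for the permutahedron [8], whose lower half comes from counting faces, and the recent near-cubic bound for the spanning tree polytope [12].

Our argument refines the fooling set method (see [6]) by using the values of the slacks as well as their zero pattern. The product inequality (4) below also underlies the bounds of Fawzi and Parrilo [5]. Data of widely separated magnitudes appear in the tropical bounds of Shitov [16]. The additional idea here is to fix the items one by one, at random and in decreasing order of their bounds. Each step requires linearly many terms of a nonnegative factorization, and each term can serve only a few steps on average.

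Section 2 constructs the instances and computes a matrix of slacks. Section 3 examines the decompositions of this matrix into nonnegative terms of rank one. The lower bounds are proved in Section 4. Section 5 supplies the upper bounds, by standard tools. Section 6 discusses the scope of the method and the remaining questions.

We use the following notation. We write $[d]=\{1,\dots,d\}$, $[0]=\emptyset$, $u(S)=\sum_{i\in S}u_i$ and $H+i=H\cup\{i\}$. Logarithms have base 2. A function on an arithmetic progression is *concave* if its successive increments are nonincreasing. The *nonnegative rank* $\operatorname{rk}_+(M)$ is the least number of nonnegative rank-one matrices with sum $M$. We need one direction of Yannakakis' theorem [18], in the form given in [7].

**Fact 1.1.** Let $P$ be a polytope of positive dimension. Let $M$ be the matrix of the slacks of finitely many valid inequalities for $P$ at finitely many points of $P$. Then $\operatorname{xc}(P)\ge\operatorname{rk}_+(M)$.

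## 2 A construction

Let $u_1,\dots,u_d$ be positive integers and let $m=2^h$ with $h\ge1$. Let $q$ be the smallest power of two that exceeds $u([d])$. Put

$$f_l=4^{l-1}q\quad(l\ge1),\qquad b=q+f_1+\dots+f_h=\frac{q(m^2+2)}3 .$$

We denote by $K(u,m)$ the convex hull of the integer solutions of

$$\sum_{i=1}^d x_i+\sum_{k=1}^m y_k+\sum_{l=1}^h f_l\sum_{p=1}^{m/2^l}z_{lp}\le b,$$

$$0\le x_i\le u_i,\qquad 0\le y_k\le q,\qquad 0\le z_{lp}\le 2 .$$

This is a layered sequential knapsack polytope with $d+2m-1$ items and $h+1$ distinct weights. We write $W(z)=\sum_{l,p}f_lz_{lp}$.

We first single out $m$ vectors $z^1,\dots,z^m$ that leave the capacities $q,2q,\dots,mq$ to the items of weight one. For $0\le l\le h$ and $1\le p\le m/2^l$, set

$$F_{l,p}=q+f_1+\dots+f_l+(p-1)f_{l+1}.$$

Then $F_{0,k}=kq$ and $F_{h,1}=b$. For $l\ge1$ and $\varepsilon\in\{0,1\}$ we have

$$F_{l,p}=F_{l-1,\,2p-\varepsilon}+(2p-2+\varepsilon)f_l. \tag{1}$$

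Given $k\in[m]$, put $p_0=k$, $p_l=\lceil p_{l-1}/2\rceil$ and $\varepsilon_l=2p_l-p_{l-1}$. Define

$$z^k_{lp}=\begin{cases}2&\text{if }p<p_l,\\ \varepsilon_l&\text{if }p=p_l,\\ 0&\text{if }p>p_l.\end{cases}$$

Summing (1) over $l$, with $p=p_l$ and $\varepsilon=\varepsilon_l$, gives $W(z^k)=b-kq$.

The next lemma shows that every concave function of the remaining capacity has an affine upper bound that is exact at all of these vectors. Its coefficients are obtained by the difference rule of the inductive scheme in [13, Section 4].

**Lemma 2.1.** For every concave function $g:\mathbb R\to\mathbb R$ there are numbers $\delta_{lp}$ and $\delta_0$ such that

$$g(b-W(z))+\sum_{l,p}\delta_{lp}z_{lp}\le\delta_0\qquad\text{for all } z\in\{0,1,2\}^{m-1},$$

with equality for $z=z^1,\dots,z^m$.

**Proof.** Let $\Lambda_l=b+f_{l+1}\mathbb Z$. Then $\Lambda_0\supseteq\dots\supseteq\Lambda_h$ and $F_{l,p}\in\Lambda_l$. We define concave functions $g_l$ on $\Lambda_l$, starting with the restriction $g_0$ of $g$. Given $g_{l-1}$, set

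$$\delta_{lp}=g_{l-1}(F_{l-1,2p})-g_{l-1}(F_{l-1,2p-1})$$

and

$$g_l(F)=\max_{\zeta\in\{0,1,2\}^{m/2^l}}\Big\{g_{l-1}\Big(F-f_l\sum_{p'}\zeta_{p'}\Big)+\sum_{p'}\delta_{lp'}\zeta_{p'}\Big\}. \tag{2}$$

To see that $g_l$ is concave, let $\phi$ be concave on $\Lambda_{l-1}$ and consider $\max\{\phi(F),\phi(F-f_l)+\delta\}$. Its increments are those increments of $\phi$ that are at least $\delta$, followed by $\delta$, followed by the remaining ones. (If one of the two groups is empty, the function is a translate of $\phi$.) So this operation preserves concavity. Formula (2) applies it twice for each $p'$, and restriction to $\Lambda_l$ preserves concavity as well.

We now evaluate (2) at $F=F_{l,p}$. The points $F_{l-1,2p-1}$ and $F_{l-1,2p}$ are consecutive in $\Lambda_{l-1}$. Hence $g_{l-1}$ is bounded above by the affine function that agrees with it at these two points. By (1), the expression in braces is therefore at most

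$$g_{l-1}(F_{l-1,2p})+(2p-2)\delta_{lp}+\sum_{p'}(\delta_{lp'}-\delta_{lp})\zeta_{p'},$$

with equality when $\sum_{p'}\zeta_{p'}\in\{2p-2,2p-1\}$. Concavity gives $\delta_{l1}\ge\delta_{l2}\ge\cdots$. Thus both vectors $(2,\dots,2,\varepsilon,0,\dots,0)$, with $\varepsilon\in\{0,1\}$ in position $p$, maximize the last sum and attain the maximum in (2).

For each $k\in[m]$ it follows that

$$g_l(F_{l,p_l})=g_{l-1}(F_{l-1,p_{l-1}})+\sum_p\delta_{lp}z^k_{lp}.$$

Summing over $l$ gives $g_h(b)=g(kq)+\sum_{l,p}\delta_{lp}z^k_{lp}$. On the other hand, expanding the recursion (2) shows that $g_h(b)$ is the maximum over $z$ of the left-hand side in the lemma. Take $\delta_0=g_h(b)$. ∎

**Definition 2.2.** The matrix $M=M(u,m)$ has a row $(j,S)$ for each $j\in\{0,\dots,m\}$ and $S\subseteq[d]$. It has a column $(k,T)$ for each $k\in[m]$ and $T\subseteq[d]$. Its entries are

$$M(j,S;\,k,T)=\begin{cases}u(T\setminus S)&\text{if }k\le j,\\ u(S\setminus T)&\text{if }k>j.\end{cases}$$

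**Lemma 2.3.** $\operatorname{xc}(K(u,m))\ge\operatorname{rk}_+(M(u,m))$.

**Proof.** For a row $(j,S)$, apply Lemma 2.1 to $g(t)=\min\{t,\ jq+u(S)\}$. The knapsack constraint and the bounds imply $x(S)+y([j])\le g(b-W(z))$ for every feasible point. Hence

$$x(S)+y([j])+\sum_{l,p}\delta_{lp}z_{lp}\le\delta_0 \tag{3}$$

is valid for $K(u,m)$.

For a column $(k,T)$, take the point with

$$z=z^k,\qquad x_i=u_i\ \ (i\in T),\qquad y_1=\dots=y_{k-1}=q,\qquad y_k=q-u(T),$$

and all other coordinates zero. Its weight is $b$, so it is feasible. By Lemma 2.1, the slack of (3) at this point is $g(kq)-x(S)-y([j])$. For $k\le j$ this equals

$$kq-u(S\cap T)-(kq-u(T))=u(T\setminus S).$$

For $k>j$ we have $jq+u(S)\le kq$, and the slack equals

$$jq+u(S)-u(S\cap T)-jq=u(S\setminus T).$$

Now apply Fact 1.1. ∎

**Example 2.4.** For $u=(1,2)$ and $m=4$ we have $q=4$, and the constraint reads

$$x_1+x_2+y_1+y_2+y_3+y_4+4z_{11}+4z_{12}+16z_{21}\le24 .$$

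The vectors $z^1,\dots,z^4$ are $(1,0,1)$, $(0,0,1)$, $(2,1,0)$ and $(2,0,0)$. For $j=1$ and $S=\{2\}$, inequality (3) is

$$x_2+y_1+2z_{11}+4z_{21}\le10 .$$

For $T=\{1\}$ its slack is $1=u(T\setminus S)$ when $k=1$, and $2=u(S\setminus T)$ when $k=2,3,4$. ∎

## 3 Decompositions of the slack matrix

In this section we fix a decomposition $M=M_1+\dots+M_R$ into nonnegative matrices of rank one, which we call *terms*. For any rows $A,A'$, any columns $B,B'$ and any $r$,

$$M_r(A;B)\,M_r(A';B')=M_r(A;B')\,M_r(A';B)\le M(A;B')\,M(A';B). \tag{4}$$

For $X\subseteq[d]$ we put $X_i=X\cap\{i+1,\dots,d\}$. We think of $X$ as being revealed in steps $i=d,d-1,\dots,1$. Then $X_i$ is the part known before step $i$. The two lemmas of this section restrict the ways in which one term can be used at several steps.

For $i\in[d]$, $j\in[m]$ and $H\subseteq\{i+1,\dots,d\}$ we have $M(j,H;\,j,H+i)=u_i$. Choose, once and for all, an index $r(i,j,H)$ whose term contributes at least $u_i/R$ to this entry. Given $X$, we say that $r$ *owns* the pair $(i,j)$ if $r=r(i,j,X_i)$.

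**Lemma 3.1.** Suppose that $u_i>R^2\,u([i-1])^2$ for $i=2,\dots,d$. Let $r$ own both $(i,j)$ and $(i',j')$, where $i'\le i$.

(i) If $i'=i$, then $j'=j$.

(ii) If $i'<i$ and $i\in X$, then $j'<j$.

(iii) If $i'<i$ and $i\notin X$, then $j'=j$.

**Proof.** By (4),

$$u_iu_{i'}\le R^2\cdot M(j,X_i;\ j',X_{i'}+i')\cdot M(j',X_{i'};\ j,X_i+i). \tag{5}$$

If $j'>j$, the first entry on the right is $u(X_i\setminus(X_{i'}+i'))$. This is zero because $X_i\subseteq X_{i'}$. So $j'\le j$ in all cases, and (i) follows by symmetry.

In case (ii) we have $X_i+i\subseteq X_{i'}$. If $j'=j$, the second entry in (5) is $u((X_i+i)\setminus X_{i'})=0$, which is impossible.

In case (iii), suppose that $j'<j$. The two entries in (5) are then $u((X_{i'}+i')\setminus X_i)$ and $u(X_{i'}\setminus(X_i+i))$. Since $i\notin X$, both sets lie in $[i-1]$. As $u_{i'}\ge1$, we get $u_i\le R^2u([i-1])^2$, contrary to the assumption. ∎

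Part (iii) requires the $u_i$ to grow doubly exponentially. For moderate growth we replace the comparison of magnitudes by a rank argument.

For $i\in[d]$ and $H\subseteq\{i+1,\dots,d\}$, put $S=H\cup[i-1]$ and $T=H+i$. We call $r$ *active* for $(i,H)$ if $M_r(j,S;k,T)>0$ for some $1\le k\le j\le m$. In that case we fix one such pair $(j,k)$, depending only on $r$, $i$ and $H$, and call $j$ the *position* of $r$. Given $X$, "active at step $i$" means active for $(i,X_i)$.

**Lemma 3.2.** Suppose that $u_i>u([i-1])$ for all $i$.

(i) At every step at least $m$ indices are active.

(ii) Let $r$ be active at step $i$ with position $j$, and at step $i'<i$ with position $j'$. Then $j'<j$ if $i\in X$, and $j'>j$ if $i\notin X$.

**Proof.** (i) Fix $S=X_i\cup[i-1]$ and $T=X_i+i$. Consider the submatrix with rows $(j,S)$, $0\le j\le m$, and columns $(k,T)$, $1\le k\le m$. Its entries are $u_i$ for $k\le j$ and $u([i-1])<u_i$ for $k>j$.

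Let $A$ be the sum of the active terms, restricted to this submatrix. The other terms vanish for $k\le j$. Hence $A_{jk}=u_i$ for $k\le j$, and $A_{jk}<u_i$ for $k>j$. For $j=0,\dots,m-1$, row $m$ of $A$ minus row $j$ is zero in columns $1,\dots,j$ and positive in column $j+1$. These $m$ differences are linearly independent. So $A$ has rank $m$, and at least $m$ indices are active.

(ii) Let $(j,S;k,T)$ and $(j',S';k',T')$ be the entries fixed for $r$ at the two steps. By (4), both $M(j,S;k',T')$ and $M(j',S';k,T)$ are positive.

If $i\in X$, then $T\subseteq S'$. Positivity of the second entry forces $k>j'$, so $j'<k\le j$.

If $i\notin X$, then $T'\subseteq S$. Positivity of the first entry forces $k'>j$, so $j'\ge k'>j$. ∎

## 4 Lower bounds on the size of extended formulations

We now choose $X$ at random and count how often each term is used.

**Theorem 4.1.** Let $u_1,\dots,u_d$ be positive integers and let $M=M(u,m)$.

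(i) If $u_i\ge(dm/4)^2\,u([i-1])^2$ for $i=2,\dots,d$, then $\operatorname{rk}_+(M)\ge dm/4$.

(ii) If $u_i>u([i-1])$ for all $i$, then $\operatorname{rk}_+(M)\ge dm/\log(m+1)$.

**Proof.** Take a decomposition with $R=\operatorname{rk}_+(M)$ terms, and let $X$ be a uniformly random subset of $[d]$. The event $i\in X$ has probability $1/2$ and is independent of $X_i$.

(i) Suppose that $R<dm/4$. Then Lemma 3.1 applies. Fix $r$, and let $(i_1,j_1),\dots,(i_t,j_t)$ be the pairs that $r$ owns. By Lemma 3.1 (i) we may number them so that $i_1>\dots>i_t$. Let $\chi_s=1$ if $i_s\in X$ and $\chi_s=0$ otherwise.

We claim that $\chi_1\ge\chi_2\ge\dots\ge\chi_{t-1}$. Otherwise there are $s<s'<t$ with $\chi_s=0$ and $\chi_{s'}=1$. Lemma 3.1 (iii) then gives $j_{s'}=j_s=j_t$, whereas Lemma 3.1 (ii) gives $j_t<j_{s'}$. This proves the claim.

Let $\omega\in\{0,1\}^s$ with $s\ge1$. For each $i$, the event

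$$\{t\ge s,\ \ i_s=i,\ \ \chi_1=\omega_1,\ \dots,\ \chi_{s-1}=\omega_{s-1}\}$$

is determined by $X_i$. Adding the condition $\chi_s=\omega_s$ therefore halves its probability. Summing over $i$ and using induction on $s$, we obtain

$$\Pr\big[t\ge s,\ (\chi_1,\dots,\chi_s)=\omega\big]\le2^{-s}.$$

Only $s+1$ words in $\{0,1\}^s$ are nonincreasing. By the claim, $\Pr[t>s]\le(s+1)2^{-s}$, which also holds for $s=0$. Hence

$$\mathbb E[t]\le\sum_{s\ge0}(s+1)2^{-s}=4 .$$

For every $X$, each of the $dm$ pairs has an owner. Taking expectations yields $dm\le4R$, a contradiction.

(ii) Fix $r$. Define sets $J_d\supseteq\dots\supseteq J_0$, starting from $J_d=[m]$. If $r$ is not active at step $i$, put $J_{i-1}=J_i$. If it is active with position $j$, put

$$J_{i-1}=\begin{cases}\{j'\in J_i: j'<j\}&\text{if }i\in X,\\ \{j'\in J_i: j'>j\}&\text{if }i\notin X.\end{cases}$$

The set $X_i$ determines $J_i$, whether $r$ is active at step $i$, and its position $j$ if it is. In that case $j\in J_i$ by Lemma 3.2 (ii). The two equally likely values of $|J_{i-1}|+1$ then add up to $|J_i|+1$. By concavity of the logarithm,

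$$\mathbb E\big[\log(|J_{i-1}|+1)\ \big|\ X_i\big]\le\log(|J_i|+1)-1$$

whenever $r$ is active at step $i$.

The quantity $\log(|J_i|+1)$ starts at $\log(m+1)$ and is never negative. So the expected number of steps at which $r$ is active is at most $\log(m+1)$. Summing over $r$ and using Lemma 3.2 (i), we get $dm\le R\log(m+1)$. ∎

It remains to choose the parameters.

**Theorem 4.2.** Let $n\ge6$.

(i) There is a layered instance with $n$ items such that $\operatorname{xc}(\mathcal P_{SKP})\ge n^2/36$.

(ii) For every integer $L$ with $3\log n\le L\le n$, there is a layered instance with $n$ items and $a_0<2^L$ such that $\operatorname{xc}(\mathcal P_{SKP})\ge nL/(18\log n)$.

In both cases all weights and bounds are powers of two, and there are at most $\log n$ distinct weights.

**Proof.** Let $m=2^h$ be the power of two with $n/6<m\le n/3$. Then $h\ge1$ and $h+1\le\log n$.

(i) Put $d=n+1-2m$, so that $K(u,m)$ has $n$ items. The function $\mu\mapsto\mu(n-2\mu)$ is concave and equals $n^2/9$ at both $n/6$ and $n/3$. Hence $dm\ge n^2/9$.

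Let $c$ be the smallest power of two with $c\ge dm$, and set $u_1=1$ and $u_{i+1}=(cu_i)^2$. Then $u([i])\le2u_i$, so the hypothesis of Theorem 4.1 (i) holds. With Lemma 2.3 we obtain $\operatorname{xc}(K(u,m))\ge dm/4\ge n^2/36$.

(ii) Put $d=\lceil L/3\rceil$ and $u_i=2^{i-1}$, so that $q=2^d$. The integers $L-2h$ and $n+1-2m$ are both at least $L/3$, hence at least $d$. Therefore $b<2^dm^2\le2^L$, and $K(u,m)$ has at most $n$ items.

Add items of weight 1 and bound 1 until there are $n$ items. The resulting polytope has $K(u,m)$ as a face, and passing to a face does not increase the extension complexity. Lemma 2.3 and Theorem 4.1 (ii) give the lower bound

$$\frac{dm}{\log(m+1)}\ge\frac{nL}{18\log n}. \qquad∎$$

## 5 Explicit formulations

We now show that Theorem 4.2 is close to best possible for the classes it concerns. The formulation passes a carry from each weight to the next, in the spirit of the algorithm in [9]. We use two known results.

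- The convex hull of $T$ nonempty polytopes, each given by at most $\mu$ inequalities, has extension complexity at most $T(\mu+1)$ (Balas [3]).
- There are sorting networks on $\nu$ inputs with $O(\nu\log\nu)$ comparators (Ajtai, Komlós and Szemerédi [1]).

Let $1=\alpha_1<\dots<\alpha_\kappa$ be the distinct weights of an instance. Put $\rho_l=\alpha_{l+1}/\alpha_l$ for $l<\kappa$, and $\rho_\kappa=1$. Let $\sigma_i$ be the number of distinct weights in the interval $[a_i,a_is_i]$, and let $\sigma=\sum_i\sigma_i$. Then $n\le\sigma\le\kappa n$. For layered instances, $\sigma\le2n$.

We begin by splitting items with large bounds. Let $\rho\ge2$ and $s\ge2\rho-1$, and write $s=s'+\rho s''$ with $\rho-1\le s'\le2\rho-2$. The numbers $x'+\rho x''$, for integers $0\le x'\le s'$ and $0\le x''\le s''$, are exactly $0,\dots,s$. So an item of weight $a$ and bound $s$ can be replaced by two items, of weights $a$ and $\rho a$ and bounds $s'$ and $s''$. The old polytope is a linear image of the new one.

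For $l=1,\dots,\kappa-1$ in turn, apply this with $\rho=\rho_l$ to every item of weight $\alpha_l$ whose bound is at least $2\rho_l-1$. An original item $i$ produces at most one item of each weight, and only weights in $[a_i,a_is_i]$ occur.

From now on we work with the split instance, while $n$ and $\sigma$ keep their original values. Let $N_l$ be the set of its items of weight $\alpha_l$. Then $|N_l|\le n$ and $\sum_l|N_l|\le\sigma$. Moreover, $a_is_i<2\alpha_{l+1}$ for $i\in N_l$ and $l<\kappa$.

Put $w_0=w_\kappa=0$. For $0<l<\kappa$ put

$$w_l=\Big\lceil\frac1{\alpha_{l+1}}\sum_{i\in N_1\cup\dots\cup N_l}a_is_i\Big\rceil\le1+2\sum_{l'\le l}2^{\,l'-l}|N_{l'}| .$$

It follows that

$$w_l\le4n+1,\qquad\sum_lw_l\le5\sigma. \tag{6}$$

Finally, write $a_0=\sum_l\beta_l\alpha_l$ with integers $\beta_l\ge0$ such that $\beta_l<\rho_l$ for $l<\kappa$.

**Lemma 5.1.** An integer vector $x$ with $0\le x\le s$ satisfies the knapsack constraint if and only if there are integers $0\le t_l\le w_l$, $l=0,\dots,\kappa$, with

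$$t_{l-1}+x(N_l)\le\beta_l+\rho_lt_l\qquad(l=1,\dots,\kappa). \tag{7}$$

**Proof.** Multiplying (7) by $\alpha_l$ and summing gives the knapsack constraint.

Conversely, let $x$ be feasible and put $E_l=\sum_{l'\le l}\alpha_{l'}(x(N_{l'})-\beta_{l'})$. Set $t_l=\lceil E_l/\alpha_{l+1}\rceil$ for $l<\kappa$, and $t_\kappa=0$. For $l<\kappa$ we have $0\le\sum_{l'\le l}\alpha_{l'}\beta_{l'}<\alpha_{l+1}$, so $0\le t_l\le w_l$. The inequality $E_l\le\alpha_l\rho_lt_l$ holds by definition for $1\le l<\kappa$ and by feasibility for $l=\kappa$. Dividing it by $\alpha_l$ and rounding up the left-hand side gives (7). ∎

We encode $t_l$ in unary. Let $\mathbf 1_t$ be the vector that starts with $t$ ones and continues with zeros. For an integer $\theta\ge0$, let

$$Q_l(\theta)=\Big\{(v,\xi)\in[0,1]^{w_{l-1}}\times\prod_{i\in N_l}[0,s_i]:\ \sum_pv_p+\sum_i\xi_i\le\theta\Big\}.$$

This is a nonempty integral polytope. With $\mathbf 1_t\in\mathbb R^{w_l}$, define

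$$C_l=\operatorname{conv}\bigcup_{t=0}^{w_l}\ Q_l(\beta_l+\rho_lt)\times\{\mathbf 1_t\}.$$

We write $x^l$ for the restriction of a vector $x$ to $N_l$.

**Lemma 5.2.** The polytope of the split instance consists of those $x$ for which there are $v^l\in\mathbb R^{w_l}$ with $(v^{l-1},x^l,v^l)\in C_l$ for $l=1,\dots,\kappa$.

**Proof.** The set described is convex. It contains all feasible integer points by Lemma 5.1. For the other inclusion, fix an objective vector $\gamma$. Starting from the empty vector $\pi^0$, define

$$\Phi_l(\theta)=\max\{\pi^{l-1}\cdot v+\gamma^l\cdot\xi:\ (v,\xi)\in Q_l(\theta)\},$$

$$\pi^l_t=\Phi_l(\beta_l+\rho_lt)-\Phi_l(\beta_l+\rho_l(t-1))\qquad(t=1,\dots,w_l).$$

Since $\Phi_l$ is concave, $\pi^l_1\ge\pi^l_2\ge\cdots$. The inequality

$$\pi^{l-1}\cdot v^{l-1}+\gamma^l\cdot x^l\le\Phi_l(\beta_l)+\pi^l\cdot v^l \tag{8}$$

holds on each polytope in the union that defines $C_l$, and hence on $C_l$. Summing over $l$ gives $\gamma\cdot x\le\sum_l\Phi_l(\beta_l)$ on the set described.

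This value is attained by a feasible integer point. Start with $t_\kappa=0$. Given $t_l$, choose an integral maximizer $(v,x^l)$ for $\Phi_l(\beta_l+\rho_lt_l)$. As $\pi^{l-1}$ is nonincreasing, we may take $v$ of the form $\mathbf 1_{t_{l-1}}$, which defines $t_{l-1}$. The resulting point satisfies (7), and it satisfies every inequality (8) with equality. ∎

**Theorem 5.3.** Consider an instance with $n\ge2$ items and $\kappa$ distinct weights.

(i) $\operatorname{xc}(\mathcal P_{SKP})=O(n\sigma)$. This is $O(\kappa n^2)$ in general and $O(n^2)$ for layered instances.

(ii) If all bounds equal 1, then $\operatorname{xc}(\mathcal P_{SKP})=O(n\log n)$.

(iii) If all weights are powers of two and $a_0<2^L$, then $\operatorname{xc}(\mathcal P_{SKP})=O(nL\log(nL))$.

**Proof.** By Lemma 5.2, $\operatorname{xc}(\mathcal P_{SKP})\le\sum_l\operatorname{xc}(C_l)$. Put $\nu_l=w_{l-1}+|N_l|$. By (6), $\sum_l\nu_l\le6\sigma$.

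(i) Balas' theorem gives $\operatorname{xc}(C_l)\le(w_l+1)(2\nu_l+2)$. By (6), the sum of these numbers is at most $14(4n+2)\sigma$.

(ii) Here no item is split, $\sigma=n$, and $Q_l(\theta)\subseteq[0,1]^{\nu_l}$. We describe $C_l$ by the relaxed sorting network of [8, 10].

Take a network that sorts $\nu_l$ numbers into nonincreasing order. Replace each comparator, with inputs $\xi,\xi'$ and outputs $\psi,\psi'$, by the constraints

$$\psi+\psi'=\xi+\xi',\qquad\psi\ge\xi,\qquad\psi\ge\xi'.$$

For $v\in\mathbb R^{w_l}$, form the sequence consisting of $\beta_l$ ones, then each entry of $v$ repeated $\rho_l$ times, then zeros. Let $\eta(v)$ be the vector of its first $\nu_l$ entries. We require that $1\ge v_1\ge\dots\ge v_{w_l}\ge0$, that the input $\zeta$ of the network is nonnegative, and that its output is at most $\eta(v)$.

Every vertex $(\zeta,\mathbf 1_t)$ of $C_l$ extends to a solution of this system, by running the network on $\zeta$.

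Conversely, take any solution. At each comparator, $(\xi,\xi')$ is a convex combination of $(\psi,\psi')$ and $(\psi',\psi)$. Hence $0\le\zeta\le\Pi\eta(v)$ for a doubly stochastic matrix $\Pi$. So $\zeta=D\Pi\eta(v)$ for a diagonal matrix $D$ with entries in $[0,1]$. Write $v$ as a convex combination $\sum_t\lambda_t\mathbf 1_t$. Since $\eta$ is affine,

$$(\zeta,v)=\sum_t\lambda_t\big(D\Pi\eta(\mathbf 1_t),\ \mathbf 1_t\big),$$

and $D\Pi\eta(\mathbf 1_t)\in Q_l(\beta_l+\rho_lt)$. Thus $(\zeta,v)\in C_l$.

This shows $\operatorname{xc}(C_l)=O(\nu_l\log(2\nu_l)+w_l)$, and the sum over $l$ is $O(n\log n)$.

(iii) In the original instance we may assume that $a_is_i\le a_0$. Split repeatedly with $\rho=2$ until all bounds are at most 2. Each item produces at most $L$ items. Replace each item of bound 2 by two items of bound 1. The result is a 0/1 instance with at most $2nL$ items, and (ii) applies. ∎

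Theorems 4.2 and 5.3 give the table in Section 1. In particular, we have the following.

**Corollary 5.4.** The largest extension complexity of a layered sequential knapsack polytope with $n$ items is $\Theta(n^2)$.

## 6 Extensions

The zero pattern of $M(u,m)$ alone cannot yield a quadratic bound. Assign to the row $(j,S)$ the set $S\sqcup[2j]$ and to the column $(k,T)$ the set $T\sqcup[2k-1]$, both inside the disjoint union $[d]\sqcup[2m]$. An entry of $M$ vanishes exactly when one of the two sets contains the other. The same pattern arises in the permutahedron on $d+2m$ elements, when the inequality of the first set is evaluated at the barycenter of the facet of the second. By [8] and Fact 1.1, some matrix with the same zeros as $M$ has nonnegative rank $O((d+m)\log(d+m))$.

The construction also gives a bound for fewer distinct weights. Suppose that $\kappa\ge2$ and $2^{\kappa-1}\le n/3$. Taking $m=2^{\kappa-1}$ and $d=n+1-2m>n/3$ in the proof of Theorem 4.2 (i) gives a layered instance with $n$ items, $\kappa$ distinct weights and extension complexity at least $2^\kappa n/24$. For fixed $\kappa$ this is only linear in $n$, while our upper bound is quadratic. We do not know the true order, even for two weights.

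Two further questions remain. The first is whether $\Omega(n^2)$ can be attained with data of polynomial length. The second is whether instances that are not layered can require more than quadratic size. By Theorem 5.3 (i), this could happen only if the intervals $[a_i,a_is_i]$ contain an unbounded number of distinct weights on average.
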